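# Momentum slows down Barzilai–Borwein steps: tight worst-case bounds for AdaSARAH-M

Claude

*Autonomous unpublished manuscript*

**Keywords:** Variance reduction; Momentum; Barzilai–Borwein step size; Lower bounds

## Abstract

AdaSARAH-M (Yang, 2024) combines the SARAH gradient estimator with momentum and a scaled random Barzilai–Borwein step size. We show that, in the worst case, the last two ingredients work against each other. Consider sums of smooth strongly convex losses, with condition number $\kappa$ above an absolute constant and relative accuracy $\varepsilon$ below one. For constant momentum $\beta\in[0,1)$ and inner loops of length at least $1/(1-\beta)$, the best tuning of the method needs
$$\Theta\Big(\frac{\kappa}{1-\beta}\log\frac1\varepsilon\Big)$$
steps for all sufficiently small $\varepsilon$, whatever the mini-batch sizes. At Nesterov's value of $\beta$ the dependence on $\kappa$ is therefore $\kappa^{3/2}$, even with exact gradients. We also prove that no momentum schedule in $[0,1]$, repeated in each loop, reaches a small constant accuracy in $o(\kappa)$ steps in the worst case. The lower bounds rest on planar functions that make the iterates diverge, which can happen even when every step size is at most the inverse smoothness constant.

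## 1. Introduction

Many learning tasks reduce to the finite-sum problem
$$\min_{w\in\mathbb R^d}F(w)=\frac1n\sum_{i=1}^nf_i(w).\tag{1}$$
Here each $f_i$ is $L$-smooth and $\mu$-strongly convex, and $\kappa=L/\mu$. Three devices for solving (1) concern us.

**Variance reduction:** SARAH (Nguyen et al., 2017) updates a gradient estimate recursively and refreshes it at the start of each outer loop. It needs $O((n+\kappa)\log(1/\varepsilon))$ component gradients.

**Momentum:** With exact gradients and step size $1/L$, extrapolation reduces the dependence of the step count from $\kappa$ to $\sqrt\kappa$ (Nesterov, 2004).

**Barzilai–Borwein (BB) step sizes:** The step size is proportional to the reciprocal of the curvature measured along the last displacement (Barzilai & Borwein, 1988). The random BB rule measures this curvature on a mini-batch at every inner step (Yang et al., 2021).

Yang (2024) combines the first two devices in SARAH-M and all three in AdaSARAH-M. That paper argues that suitable parameters let these methods improve on the complexity of SARAH. It is natural to hope that a sharper analysis would give AdaSARAH-M an accelerated rate. We determine how far its guarantee can be improved.

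Let $c=\gamma/b_H$ be the factor multiplying the BB step, and let $m$ be the inner loop length. For constant momentum $\beta\in[0,1]$, define the *momentum memory*
$$B=\min\{m,\ 1/(1-\beta)\}.$$
Our results are as follows. Items (1)–(3) assume that $\kappa$ and $1/\varepsilon$ exceed absolute constants. All four hold for every choice of mini-batch sizes.

1. If $c\kappa B^2$ exceeds an absolute constant, AdaSARAH-M diverges on an instance of dimension at most two, whatever its initial step size (Theorem 1).
2. Every tuning with constant momentum needs $\Omega(\kappa B\log(1/\varepsilon))$ steps in the worst case (Theorem 2(i)).
3. Every tuning with a schedule $\beta_1,\dots,\beta_m\in[0,1]$ needs $\Omega(\kappa)$ steps in the worst case (Theorem 2(ii)).
4. For constant $\beta<1$, a suitable tuning attains $O(\kappa(1-\beta)^{-1}\log(1/\varepsilon))$ steps (Theorem 3). Hence item (2) is tight over tunings with $m\ge1/(1-\beta)$.

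Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 gives the lower bounds, Section 5 gives the upper bound, and Section 6 concludes. Proofs are in the appendices.

**Notations:** $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are Euclidean. For $S\subseteq\{1,\dots,n\}$, $F_S$ is the average of the $f_i$ with $i\in S$. Constants hidden by $O$, $\Omega$ and $\Theta$ are absolute. Empty products equal one.

## 2. Related work

The BB method converges on strongly convex quadratics (Raydan, 1993), but Burdakov et al. (2019) constructed a strongly convex function on which it cycles. Their example has neither scaling nor momentum. For variance-reduced methods, Tan et al. (2016) and Li et al. (2020) analyzed BB steps that change once per outer loop. The guarantee of Tan et al. uses inner loops of length of order $\kappa^2$. AdaSARAH-M changes its step size while momentum is being carried, and our lower bounds exploit this.

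For the heavy-ball method, Lessard et al. (2016) found a cycle, and Goujaud et al. (2023) excluded acceleration for all constant parameters. Ma and Zhang (2026) excluded Nesterov's rate for all predetermined heavy-ball schedules on smooth convex functions. These results do not apply here. Although Yang (2024) motivates the method by heavy-ball momentum, the algorithm evaluates gradients at the extrapolated point. With exact gradients and a constant step size it does accelerate.

Other obstructions to acceleration come from sampling noise (Kidambi et al., 2018; Liu & Belkin, 2020; Assran & Rabbat, 2020; Morwani et al., 2026). Our instances have no noise, so larger batches do not help. Our bound also shows that momentum worsens the best achievable rate by an unbounded factor, which is stronger than non-acceleration. To our knowledge, such a bound was not known for Nesterov extrapolation with BB steps.

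We borrow several ideas.

- The split between slow convergence on a quadratic and non-convergence on another function follows Goujaud et al. (2023).
- Attia and Koren (2021) switch a second derivative on and off along a run of Nesterov's method in order to separate two nearby trajectories. We use such switching to control the step size of one trajectory.
- One-sided Huber functions, and intervals on which half the momentum survives, also appear in Ma and Zhang (2026).
- The upper bound starts from the cocoercivity and martingale arguments of Nguyen et al. (2017).

## 3. Preliminaries

**Assumption 1.** Each $f_i$ is differentiable and $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2.** Each $f_i$ is $\mu$-strongly convex.

Yang (2024) formally assumes strong convexity only of $F$, but uses it for mini-batches to bound the BB step. Our lower bounds hold under either version.

For $s=w-v$ and $y=\nabla F_S(w)-\nabla F_S(v)$, the assumptions give (Nesterov, 2004)
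$$\mu\|s\|^2\le\langle y,s\rangle\le L\|s\|^2,\qquad \|y\|^2\le L\langle y,s\rangle.\tag{2}$$

**Definition 1.** Fix $n,\mu,L$ and all parameters of a method with iterates $x_0,x_1,\dots$. Its *step complexity* $T(\varepsilon)$ is the supremum, over all dimensions, instances and starting points, of the first $t$ such that
$$\mathbb E\|\nabla F(x_t)\|^2\le\varepsilon\|\nabla F(x_0)\|^2.$$
If no such $t$ exists, the value is $\infty$.

The parameters may thus be tuned with knowledge of $n,\mu,L$ and $\varepsilon$.

## 4. Lower bounds for AdaSARAH-M

Section 4.1 recalls the algorithm, and Section 4.2 states the lower bounds.

### 4.1. AdaSARAH-M

**Algorithm 1** (AdaSARAH-M; Yang, 2024, Algorithm 3)

*Input:* loop length $m\ge1$; batch sizes $b,b_H$; $\eta_0>0$; $c=\gamma/b_H>0$; $\beta_1,\dots,\beta_m\in[0,1]$; a point $\widetilde w$. Repeat:

1. Set $v_0=\widetilde w$, $G_0=\nabla F(v_0)$ and $v_1=w_1=v_0-\eta_0G_0$.
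2. For $k=1,\dots,m$, draw fresh uniform subsets $S,S_H$ of sizes $b,b_H$ and set
$$G_k=\nabla F_S(v_k)-\nabla F_S(v_{k-1})+G_{k-1},$$
$$\rho_k=\frac{\langle v_k-v_{k-1},\nabla F_{S_H}(v_k)-\nabla F_{S_H}(v_{k-1})\rangle}{\|v_k-v_{k-1}\|^2},\qquad\eta_k=\frac c{\rho_k},$$
$$w_{k+1}=v_k-\eta_kG_k,\qquad v_{k+1}=w_{k+1}+\beta_k(w_{k+1}-w_k).$$
3. Set $\widetilde w=w_{m+1}$.

We put $\rho_k=L$ if $v_k=v_{k-1}$. This case never occurs in our lower bounds. SARAH-M is the same algorithm with a constant step size.

Let $x_0,x_1,\dots$ list the points $v_0,\dots,v_m$ of the successive loops. The list includes every output $\widetilde w$. Call $t$ a *restart time* if $m+1$ divides $t$, and a *BB time* otherwise. Since $v_{m+1}$ is discarded, we may set $\beta_0=\beta_m=0$ and extend $(\beta_t)$ with period $m+1$. *Constant momentum* means $\beta_1=\dots=\beta_{m-1}=\beta$.

All our hard instances have $f_1=\dots=f_n=F$. Then $G_k=\nabla F(v_k)$ for all batch sizes, and the algorithm becomes
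$$J_t=-\eta_t\nabla F(x_t),\qquad p_{t+1}=\beta_t(p_t+J_t),\qquad x_{t+1}=x_t+J_t+p_{t+1},\tag{3}$$
with $p_0=0$. At restart times $\eta_t=\eta_0$. At BB times $\eta_t=c/\rho_t$, where $\rho_t$ is the secant curvature of $F$ between $x_{t-1}$ and $x_t$. We call $J_t$ the *impulse*. Unrolling (3) gives, for $u\ge t$,
$$x_u=x_t+(W_{t,u}-1)p_t+\sum_{j=t}^{u-1}W_{j,u}J_j,\qquad W_{j,u}=1+\sum_{i=j}^{u-1}\beta_j\cdots\beta_i.\tag{4}$$

### 4.2. Lower bound analysis for AdaSARAH-M

The first lemma shows that small steps with short memory are slow.

**Lemma 1.** *Let $\kappa\ge4$. Let $N\ge1$ be an integer such that $cN^2\le1/20$ and every $N$ consecutive terms of $(\beta_t)$ have product at most $1/2$. Then, for $\varepsilon\le1/16$,*
$$T(\varepsilon)\ge\frac14\Big(10cN+\frac4{\kappa(m+1)}\Big)^{-1}\log\frac1\varepsilon.$$

**Proof.** See Appendix A.1. □

The second lemma is the main construction. Put $K=10^6$ and $c_0=K^{-4}$. Set $\sigma=L/10$ if $\eta_0L\ge10K$, and $\sigma=L/(10K^2)$ otherwise. Define
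$$h=\frac{c\sigma}\mu,\qquad N=\Big\lceil\frac K{\sqrt h}\Big\rceil,\qquad T_0=\Big\lfloor\frac1{K^2cN}\Big\rfloor.\tag{5}$$
If $c\le c_0$ and $\kappa\ge10K^8$, then
$$\mu\le K^{-6}\sigma,\qquad cN^2\le2c+2K^2\mu/\sigma\le4K^{-4},\qquad T_0\ge4N.\tag{6}$$
Call $\tau$ a *launch time* if $\tau+1$ is a BB time and either $N=1$ or $\beta_{\tau+1}\cdots\beta_{\tau+N}\ge1/2$.

**Lemma 2.** *Let $c\le c_0$ and $\kappa\ge10K^8$, and suppose that a launch time exists. There is an instance on $\mathbb R^2$ such that*
$$\|\nabla F(x_t)\|\ge\|\nabla F(x_0)\|/(2K)\qquad\text{for all }t<T_0.$$
*If every $T_0$ consecutive times contain a launch time, this inequality holds for all $t$, and $\|x_t\|\to\infty$.*

**Proof.** See Appendix A.2. □

Informally, the instance is a widening valley. Both walls push the iterate forward along the valley, so it always enters new territory, where we are free to choose the curvature. A brief stretch of low curvature produces long BB steps, which throw the iterate off one wall. High curvature then makes the steps short, and momentum carries the iterate up the opposite wall with almost no braking.

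The third lemma disposes of large scaling factors.

**Lemma 3.** *There are absolute constants $\kappa_1,\delta_1>0$ such that the following holds whenever $c\ge c_0$ and $\kappa\ge\kappa_1$. Some instance of dimension at most two satisfies $\|x_t\|\to\infty$ and $\|\nabla F(x_t)\|\ge\delta_1\|\nabla F(x_0)\|$ for all $t$.*

**Proof.** See Appendix A.3. □

Below, $\kappa_0$, $\varepsilon_0$, $C_0$ and $C_1$ are positive absolute constants.

**Theorem 1.** *Let $\kappa\ge\kappa_0$, let the momentum be a constant $\beta\in[0,1]$, and suppose that $c\kappa B^2\ge C_0$. For every $\eta_0>0$ and all batch sizes, there is an instance of dimension at most two, satisfying Assumptions 1 and 2, on which*
$$\|x_t\|\to\infty\qquad\text{and}\qquad\|\nabla F(x_t)\|^2>\varepsilon_0\|\nabla F(x_0)\|^2\ \text{ for all }t.$$

**Proof.** See Appendix A.4. □

**Theorem 2.** *Let $\kappa\ge\kappa_0$ and $\varepsilon\le\varepsilon_0$, and let $c,\eta_0,m,b,b_H$ be arbitrary.*

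*(i) For constant momentum $\beta\in[0,1]$, we have $T(\varepsilon)\ge C_1^{-1}\kappa B\log(1/\varepsilon)$.*

*(ii) For every schedule in $[0,1]$, we have $T(\varepsilon)\ge\kappa/C_1$. If also $m\le\kappa/C_1$, then $T(\varepsilon)\ge C_1^{-1}\kappa\log(1/\varepsilon)$.*

**Proof.** See Appendix A.5. □

**Remark 1.** Take $c=1/\kappa$ and $\eta_0\le1/L$. By (2), every step size lies in $(0,1/L]$. Theorem 1 still gives divergence once $B\ge\sqrt{C_0}$. Capping the BB step at $1/L$ therefore does not make the method safe.

**Remark 2.** Theorem 4 of Yang (2024) cannot hold as stated. For $b=n\ge2$ and $b_H=1$, its hypothesis reduces to $2\kappa\gamma^2\le1$, and it asserts the contraction factor $1/((m+1)(\gamma-\beta\mu))$ per loop. Choose $\gamma=1/\kappa$, $\mu\le\gamma/2$, $m\ge4\kappa$ and $\beta=1-C_0^{-1/2}$, with $\kappa$ large. The hypothesis holds and the factor lies in $(0,1/2]$, but Theorem 1 gives divergence.

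## 5. A matching upper bound

Section 5.1 analyzes the stochastic algorithm on arbitrary instances, and Section 5.2 gives the resulting complexity.

### 5.1. Convergence analysis for AdaSARAH-M

Let the momentum be a constant $\beta\in[0,1)$, and suppose that
$$c\le\frac{(1-\beta)^2}{100\kappa},\qquad\eta_0\le\frac1{100L},\qquad m\ge\frac{600(1-\beta)}c.\tag{7}$$
Then $B=1/(1-\beta)$. Fix the starting point of one loop and write $g=\min_{1\le k\le m}\|G_k\|$.

**Lemma 4.** *Under Assumptions 1, 2 and (7), every realization of the loop satisfies*
$$\sum_{k=1}^m\|G_k-G_{k-1}\|^2\le0.0101\|G_0\|^2,\qquad\|G_m\|^2\le g^2+0.0004\|G_0\|^2.$$

**Proof.** See Appendix B.1. □

It remains to show that $g$ is small. Using only $\eta_k\ge c/L$ would lose a factor $\kappa$. Instead we express the progress through ratios of curvatures at nearby times, whose products telescope.

**Lemma 5.** *Under Assumptions 1, 2 and (7), we have $\mathbb E[g^2]\le\|G_0\|^2/5$.*

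**Proof.** See Appendix B.2. □

**Theorem 3.** *Under Assumptions 1, 2 and (7), for all batch sizes, the output $\widetilde w_s$ of the $s$th loop satisfies*
$$\mathbb E\|\nabla F(\widetilde w_s)\|^2\le2^{-s}\|\nabla F(\widetilde w_0)\|^2.$$

**Proof.** See Appendix B.3. □

### 5.2. Complexity of AdaSARAH-M

Choose $c=(1-\beta)^2/(100\kappa)$ and $m=\lceil6\cdot10^4\kappa/(1-\beta)\rceil$. A loop evaluates at most $n+2(b+b_H)m$ component gradients, so Theorems 2 and 3 give the following.

**Corollary 1.** *Let $\kappa\ge\kappa_0$ and $\varepsilon\le\varepsilon_0$. Fix a constant momentum $\beta\in[0,1)$ and any batch sizes. Then*
$$\inf_{c>0,\ \eta_0>0,\ m\ge1/(1-\beta)}T(\varepsilon)=\Theta\Big(\frac\kappa{1-\beta}\log\frac1\varepsilon\Big).$$
*The upper bound is attained with $O\big((n+(b+b_H)\kappa/(1-\beta))\log(1/\varepsilon)\big)$ component gradients.*

The restriction on $m$ is needed because shorter loops discard the momentum early. Theorem 2(i) covers them with $B=m$.

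For comparison, let $\beta_*=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. With $b=n$, step size $1/L$ and momentum $\beta_*$, the inner loop of SARAH-M is Nesterov's method. It satisfies (Nesterov, 2004, Section 2.2)
$$F(w_{m+1})-\min F\le2(1-\kappa^{-1/2})^m\,(F(w_1)-\min F).$$
Table 1 shows what is lost when its constant step is replaced by the BB rule.

**Table 1.** Worst-case steps under the best tuning, for $\kappa\ge\kappa_0$ and $\varepsilon\le\varepsilon_0$.

| Algorithm | Momentum | Steps |
|---|---|---|
| SARAH-M, $b=n$ | $\beta_*$ | $O(\sqrt\kappa\log(\kappa/\varepsilon))$ |
| AdaSARAH-M, any batches | $0$ | $\Theta(\kappa\log(1/\varepsilon))$ |
| AdaSARAH-M, any batches, $m\ge1/(1-\beta_*)$ | $\beta_*$ | $\Theta(\kappa^{3/2}\log(1/\varepsilon))$ |
| AdaSARAH-M, any batches | any schedule in $[0,1]$ | $\Omega(\kappa)$ |

## 6. Conclusion

In AdaSARAH-M, momentum with memory $B$ lengthens the effective step by a factor $B$. Stability, however, forces the scaling factor down by $B^2$. The net effect is a slowdown by $B$, so zero momentum is optimal among constant momenta, up to a constant factor in the worst-case step count.

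The hard instances depend on the parameters, and their constants are very large and have not been optimized. They do not contradict good performance on particular data sets. We have not proved the factor $\log(1/\varepsilon)$ in Theorem 2(ii) for non-constant schedules with $m>\kappa/C_1$. Momentum above one, and momentum chosen from the observed step sizes, are outside our results.

## Appendix A. Proofs of the lower bounds

### A.1. Proof of Lemma 1

Take $F(x)=\nu x^2/2$ on $\mathbb R$ and $x_0\ne0$, with $\nu=L$ if $\eta_0\ge2/L$ and $\nu=\mu$ otherwise. A restart step multiplies $|x_t|$ by $|1-\eta_0\nu|\ge1-2/\kappa$. At a BB time, $J_t=-cx_t$.

Consider one loop, and assume by symmetry that $v_1>0$. Put $q=1-5cN$, so that $q^N\ge3/4$. We show by induction that $qx_u\le x_{u+1}<x_u$ at its BB times. Summing over the BB times $j\le u$ of this loop, (3) gives
$$0<x_u-x_{u+1}=cx_u+c\sum_j\beta_j\cdots\beta_u\,x_j\le cx_u\Big(1+\sum_{\ell\ge0}2^{-\lfloor\ell/N\rfloor}q^{-\ell}\Big).$$
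The last series is at most $N\sum_{i\ge0}2^{-i}(4/3)^{i+1}=4N$. This proves the claim.

There are at most $1+t/(m+1)$ restart steps before time $t$. Since $1-z\ge e^{-2z}$ on $[0,1/2]$,
$$|x_t|\ge\tfrac12e^{-rt}|x_0|,\qquad r=10cN+\frac4{\kappa(m+1)}.$$
Accuracy $\varepsilon$ therefore requires $2rt\ge\log(1/(4\varepsilon))\ge\frac12\log(1/\varepsilon)$. □

### A.2. Proof of Lemma 2

**The function.** Let $e=(0,1)$ and $a_\pm=(\pm\sqrt3/2,-1/2)$. These unit vectors sum to zero and have pairwise inner products $-1/2$. Put $\lambda=\sigma/K$ and
$$F(x)=\frac\mu2\|x\|^2+\psi_{a_+}(\langle a_+,x\rangle)+\psi_{a_-}(\langle a_-,x\rangle)+\varphi(\langle e,x\rangle).$$
The three scalar functions will be convex and will vanish on $(-\infty,0]$. Each $\psi'$ will be $2\sigma$-Lipschitz, and $\varphi'$ will be $\lambda$-Lipschitz. Since $\mu+4\sigma+\lambda\le L$, Assumptions 1 and 2 will hold.

For $a\in\{a_+,a_-\}$, write $a'$ for the other vector. Define the convex cones
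$$\mathcal C=\{v:\langle e,v\rangle\ge\|v\|/3\},\qquad\mathcal C_a=\{v\in\mathcal C:\langle a,v\rangle\ge0\}.$$
Direct calculation shows that
$$-a+\xi\in\mathcal C_{a'}\setminus\{0\}\qquad\text{whenever }\|\xi\|\le1/10.\tag{A.1}$$

Every displacement $x_u-x_{u-1}$ will lie in $\mathcal C\setminus\{0\}$, so $\langle e,x_u\rangle$ increases strictly. After computing $x_u$, we may therefore define $\varphi''$ between $\langle e,x_{u-1}\rangle$ and $\langle e,x_u\rangle$ without changing any earlier gradient. We call the displacement *stiff* if we choose $\varphi''=\lambda$, and *flat* if we choose $\varphi''=0$. Displacements are stiff unless declared flat. After a stiff displacement $\rho_u\ge\lambda/9$, so at a BB time
$$\eta_u\le9Kc/\sigma.\tag{A.2}$$

**The invariant.** We say that time $t$ is in *state $(a,R)$* if the following hold.

- (P1) The point $x_0$ and all displacements up to $x_t$ lie in $\mathcal C\setminus\{0\}$. The last displacement, if any, is stiff.
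- (P2) On $[R,\infty)$, $\psi_a'$ equals $\sigma R$, and $\psi_{a'}'$ equals a constant that is at most $\sigma R$.
- (P3) $\langle a,x_t\rangle\ge3R$ and $\|x_t\|\le100R$.
- (P4) $p_t\in\mathcal C_a$ and $\|p_t\|\le80R/N$.

Start with $x_0=-6a_-$, $\psi_{a_-}=0$, and $\varphi''=\lambda$ on $[0,3]$. Let $\psi_{a_+}'$ rise linearly from $0$ to $\sigma$ on $[1/2,1]$ and stay constant afterwards. Then time $0$ is in state $(a_+,1)$. We show how to pass from state $(a,R)$ to a state $(a',R^+)$ with $R^+\ge KR/160$.

By the choice of $\sigma$, restarts are either *long*, meaning $\eta_0\sigma\ge K$, or *short*, meaning $\eta_0\sigma\le1/K$. Let $\tau\ge t$ be the first time that is a launch time or a long restart. If it is both, treat it as a long restart. By periodicity, $\tau\le t+m$.

Put $M=\lceil1/(4\sqrt h)\rceil$. Then
$$M\le N,\qquad M\le N/2+1,\qquad hM(M-1)\le1/8,\qquad hMN\ge K/4.\tag{A.3}$$
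Define a time $\tau'$ as follows.

- If $\tau\ge t+T_0$, put $\tau'=t+T_0-1$. In this case the construction stops after Step 1, and we extend $\varphi$ affinely.
- Otherwise, if $\tau$ is a long restart, put $\tau'=\tau$.
- Otherwise, put $\tau'=\tau+M$ and declare the displacements ending at $x_{\tau+1},\dots,x_{\tau+M}$ flat. Here $\tau+1,\dots,\tau+N$ are all BB times.

**Step 1: the iterates stay on the wall until $\tau'$.** Let
$$Z=\{x\in\mathcal C:\langle a,x\rangle\ge R,\ \|x\|\le400R\}.$$
On $Z$ we have $\langle a',x\rangle=-\langle a+e,x\rangle<0$, so
$$\nabla F(x)=\sigma Ra+\mu x+\varphi'(\langle e,x\rangle)e=\sigma R(a+\xi),\qquad\|\xi\|\le800/K\le1/100.\tag{A.4}$$
We claim that $x_u\in Z$ for $t\le u\le\tau'$. Suppose that this holds before $u$. By (A.1) and (A.4), the impulses $J_t,\dots,J_{u-1}$ lie in $\mathcal C\setminus\{0\}$. By (3) and (P4), so do the displacements up to $x_u$.

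No $j\in[t,\tau)$ is a launch time, so $\beta_{j+1}\cdots\beta_{j+N}\le1/2$ for such $j$. Hence $\beta_j\cdots\beta_i\le2^{-\lfloor(i-j)/N\rfloor}$ for $t\le j\le i\le\tau$. It follows that
$$W_{j,u}\le1+2N+(M-1)\le3N.$$
There are three kinds of impulses in (4).

- *BB times $j\le\tau$.* By (A.2), $\|J_j\|\le18KcR$. There are at most $T_0$ of these impulses, so their norms sum to at most $18R/(KN)$.
- *Short restarts.* There is at most one. It has norm at most $2R/K$ and weight one, and it does not enter the momentum.
- *Times $\tau<j\le\tau+M$.* The preceding displacement is flat and has both ends in $Z$. Thus $\rho_j=\mu$, and
$$J_j=-hR(a+\xi_j),\qquad\|\xi_j\|\le1/100.\tag{A.5}$$
At most $M-1$ of these precede $u$, each with weight at most $M$. By (A.3), they contribute at most $R/4$.

The sum over impulses in (4) therefore has norm at most $R$. Using (P3) and (P4),
$$\langle a,x_u\rangle\ge2R,\qquad\|x_u\|\le100R+240R+R.$$
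This proves the claim. It also gives (A.5) for $j=\tau+M$ in the launch case.

**Step 2: raising the opposite wall.** For a long restart, put $R^+=\eta_0\sigma R/10$. For a launch, put $I=hMR$ and $R^+=NI/40$. In both cases $R^+\ge KR/160$.

Every iterate so far has norm at most $3\langle e,x_{\tau'}\rangle\le1200R<R^+/2$. We may therefore redefine $\psi_{a'}'$ so that it rises linearly to $\sigma R^+$ on $[R^+/2,R^+]$ and is constant afterwards. No earlier gradient changes, and (P2) now holds for $(a',R^+)$.

**Step 3: crossing after a long restart.** Here $x_{\tau+1}=x_\tau-10R^+(a+\xi)$ with $\|\xi\|\le1/100$, and $p_{\tau+1}=0$. Thus
$$\langle a',x_{\tau+1}\rangle\ge4.9R^+-400R\ge3R^+,\qquad\|x_{\tau+1}\|\le11R^+.$$
By (A.1), time $\tau+1$ is in state $(a',R^+)$.

**Step 4: crossing after a launch.** Step 1 and (A.3) give
$$\|p_{\tau+1}\|\le81R/N\le324I/K.$$
For $u=\tau+M,\dots,\tau+N$, we prove by induction that
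$$x_{u+1}-x_u\in\mathcal C\setminus\{0\},\qquad\|x_{u+1}\|\le100R^+.$$

For $\tau+M<j\le u$, the induction hypothesis gives $\|\nabla F(x_j)\|\le3\sigma R^+$. By (A.2) and (6),
$$\sum_{\tau+M<j\le u}\|J_j\|\le27KcNR^+\le KcN^2I\le I/K.\tag{A.6}$$
The vector $p_u+J_u$ is a combination of $p_{\tau+1},J_{\tau+1},\dots,J_u$. Its coefficients lie in $[1/2,1]$, because $\tau$ is a launch time. Therefore
$$p_u+J_u=-ra+\zeta,\qquad I/2\le r\le I,\qquad\|\zeta\|\le I/100+325I/K\le I/90.$$
In particular, $p_{u+1}\in\mathcal C_{a'}$ and $\|p_{u+1}\|\le2I=80R^+/N$.

If $u=\tau+M$, then $J_u\in\mathcal C\setminus\{0\}$, so the displacement $J_u+p_{u+1}$ lies in this set too. If $u>\tau+M$, then $\beta_u\ge1/2$, and the displacement equals $\beta_u(-ra+\zeta+J_u/\beta_u)$. It lies in $\mathcal C\setminus\{0\}$ by (A.1) and (A.6).

Next apply (4) from time $\tau+1$ to time $u+1$. All weights are at most $N+1\le2N$. The impulses (A.5) contribute $-r'(a+\xi)$, where $\|\xi\|\le1/100$ and $0\le r'\le2NI=80R^+$. All other terms together have norm at most
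$$400R+81R+2NI/K\le R^+.$$
Thus $\|x_{u+1}\|\le82R^+$, which completes the induction.

For $u=\tau+N$, each impulse (A.5) has weight at least $N/4$. This is clear if $N=1$. Otherwise the weight is at least $1+(N-M+1)/2$, and (A.3) applies. Hence $r'\ge10R^+$, and
$$\langle a',x_{\tau+N+1}\rangle\ge4.9R^+-R^+\ge3R^+.$$
Time $\tau+N+1$ is therefore in state $(a',R^+)$.

**Conclusion.** The construction covers at least the times $t<T_0$. If every $T_0$ consecutive times contain a launch time, it never stops. The scales then tend to infinity, so only finitely many modifications affect any bounded set and $F$ is well defined. Moreover, $\langle e,x_t\rangle$ is then increasing and unbounded, so $\|x_t\|\to\infty$.

Every constructed iterate $x$ lies in $\mathcal C$ and has $\langle e,x\rangle\ge3$. Each term of $F$ contributes nonnegatively to $\langle\nabla F(x),x\rangle$, so
$$\langle\nabla F(x),x\rangle\ge\varphi'(3)\langle e,x\rangle\ge\lambda\|x\|.$$
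Thus $\|\nabla F(x)\|\ge\sigma/K$, whereas $\|\nabla F(x_0)\|\le2\sigma$. □

### A.3. Proof of Lemma 3

First let $c\ge3$, and use the quadratic from Appendix A.1. Then $w_{k+1}=(1-c)v_k$. By induction, $w_k$ and $v_k$ have the same sign, and $|v_{k+1}|\ge|w_{k+1}|\ge2|v_k|$. So each BB step at least doubles $|x_t|$. For $\kappa\ge8$, each restart retains at least $3/4$ of it. The lemma follows in this case.

Now let $c_0\le c\le3$. We use a small absolute constant $\delta>0$. In this proof, $O$, $\Theta$ and $o$ refer to $\delta\to0$, uniformly in all parameters and times. Assume $\kappa\ge\delta^{-16}$. Redefine $\sigma=\delta^2L$ if $\eta_0L\ge\delta^{-8}$, and $\sigma=\delta^{10}L$ otherwise. Then
$$\mu\le\delta^6\sigma,\qquad\sigma\le\delta^2L,$$
and restarts are either *long* ($\eta_0\sigma\ge\delta^{-6}$) or *short* ($\eta_0\sigma\le\delta^2$).

**The function.** We construct a sequence of affine *pieces*, let $\Phi$ be their supremum, and set
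$$F(x)=\frac\mu2\|x\|^2+\min_y\Big\{\Phi(y)+\frac L4\|x-y\|^2\Big\},\qquad x\in\mathbb R^2.$$
Each piece $\ell$ has a *scale* $R$ and a *region* contained in $\{\|x\|\le2R\}$. It satisfies $\ell(0)\le0$ and $\delta^2\sigma R\le\|\nabla\ell\|\le\sigma R$. It will be positive and larger than all earlier pieces on its own region, and negative on all earlier regions.

Consequently $\Phi=\ell$ on the region of $\ell$, so $\Phi$ is closed, convex and proper. The second term of $F$ is a Moreau envelope, which is convex and $L/2$-smooth. Thus Assumptions 1 and 2 hold. If $x-(2/L)\nabla\ell$ lies in the region of $\ell$, that point attains the minimum, and
$$\nabla F(x)=\mu x+\nabla\ell.\tag{A.7}$$
This shift has length at most $2\delta^2R$. Every iterate below lies at distance $\Omega(\delta R)$ from the boundary of its region, so (A.7) applies.

Call $q=x_t$ a *landing* if, with $R=\|q\|$, we have $\|p_t\|\le R$ and all earlier pieces have scale at most $\delta^3R$. Any unit vector $x_0$ is a landing. We show that each landing leads to another.

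**Step 1: a steep piece.** Choose a unit vector $z$ with $\langle z,q\rangle=\delta R$. Add the piece
$$\ell(x)=\sigma R\big(\langle z,x\rangle-\delta R/2\big),$$
with scale $R$ and region $\{\|x-q\|\le\delta R/4\}$. On this region $\ell\ge\delta\sigma R^2/4$, while earlier pieces are at most $2\delta^3\sigma R^2$. On earlier regions $\ell<0$.

If $t$ is a restart time, go to Step 3. Otherwise, the previous iterate has norm $O(\delta^3R)$, and its gradient has norm $O(\delta^3\sigma R)$. Hence
$$\rho_t=\delta\sigma(1+o(1)),\qquad J_t=-(cR/\delta)(z+o(1)).$$
With $R'=\|x_{t+1}\|=\Theta(R/\delta)$, (3) gives
$$x_{t+1}=-R'(z+o(1)),\qquad p_{t+1}=-\frac{\beta_t}{1+\beta_t}R'(z+o(1)).$$

**Step 2: a gentle piece.** Choose a unit vector $z'$ with $\langle z',z\rangle=-0.9$. Add the piece
$$\ell'(x)=\delta^2\sigma R'\big(\langle z',x\rangle-R'/2\big),$$
with scale $R'$. Its region is the $R'/4$-neighbourhood of the segment from $-R'z$ to $-\frac32R'z$. On this region $\ell'\ge\delta^2\sigma R'^2/8$ and $\ell<0$, and older pieces are at most $2\delta^3\sigma RR'$. On all earlier regions $\ell'<0$.

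If $t+1$ is a restart time, go to Step 3. Otherwise, note that $\|\nabla F(x_{t+1})\|=O(\delta\sigma R)$. The gradient difference is therefore $-\sigma R(z+o(1))$, which gives
$$\rho_{t+1}=\Theta(\sigma R/R'),\qquad\|J_{t+1}\|=O(\delta R').$$
It follows that $x_{t+2}$ lies within $o(R')$ of the segment, and $\|p_{t+2}\|\le R'$. Also $x_{t+2}\ne x_{t+1}$, because $J_{t+1}$ is a nonzero multiple of $z'+o(1)$, whereas $p_{t+1}$ is a multiple of $z+o(1)$.

**Step 3: a long step.** Let $R_*$ be the newest scale. The current iterate lies in the newest region, and its momentum has norm at most $R_*$. If the current time is a short restart, perform it. This moves the iterate by a nonzero vector of length $O(\delta^2R_*)$ and clears the momentum, and the next time is a BB time.

We are now either at a long restart, or at a BB time whose last two iterates are distinct and satisfy (A.7) for the same piece. In the latter case the step size is $c/\mu$. In both cases it is at least $c_0\delta^{-6}/\sigma$.

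The gradient has norm at least $\delta^2\sigma R_*/2$, so the impulse satisfies $\|J\|\ge c_0\delta^{-4}R_*/2$. Let $\beta$ be the current momentum coefficient. The next iterate has norm at least $(1+\beta)\|J\|-3R_*$, and the next momentum has norm at most $\beta\|J\|+R_*$. For small $\delta$, the next iterate is a landing.

Fix $\delta$ small enough for all these estimates. The scales tend to infinity, and hence so does $\|x_t\|$. Every gradient along the run has norm at least $\delta^2\sigma/2$, whereas $\|\nabla F(x_0)\|\le2\sigma$. □

### A.4. Proof of Theorem 1

Take $C_0=160K^4$, $\kappa_0=\max\{\kappa_1,10K^8\}$ and $0<\varepsilon_0<\min\{\delta_1^2,(2K)^{-2}\}$. If $c\ge c_0$, apply Lemma 3.

Otherwise, $h\ge c\kappa/(10K^2)\ge16K^2/B^2$. Thus either $N=1$, or $2\le N\le2K/\sqrt h\le B/2$.

If $N=1$, any two consecutive times contain a launch time. If $N\ge2$, then $m\ge2N$ and $\beta^N\ge1-N(1-\beta)\ge1/2$. Every time with residue in $\{0,\dots,m-1-N\}$ modulo $m+1$ is then a launch time.

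In both cases, every $N+2\le T_0$ consecutive times contain a launch time. Lemma 2 completes the proof. □

### A.5. Proof of Theorem 2

(i) If $c\kappa B^2\ge C_0$, Theorem 1 gives $T(\varepsilon)=\infty$. Otherwise we apply Lemma 1 with window length $\lceil B\rceil\le2B$.

Its first hypothesis holds because $c\lceil B\rceil^2\le4C_0/\kappa\le1/20$. For the second, if $B=m$, every window contains a zero coefficient. If $B=1/(1-\beta)$, every window has product at most $\beta^B\le1/2$. Finally,
$$10c\lceil B\rceil+\frac4{\kappa(m+1)}\le\frac{20C_0+4}{\kappa B},$$
which gives the stated bound.

(ii) If $c\ge c_0$, Lemma 3 gives $T(\varepsilon)=\infty$. Let $c<c_0$ and take $N$ from (5). If $N=1$, any two consecutive times contain a launch time, and Lemma 2 gives $T(\varepsilon)=\infty$.

If $N\ge2$, then $\sqrt h<K$, and
$$cN\le\frac{2Kc}{\sqrt h}=2K\sqrt h\,\frac\mu\sigma\le\frac{20K^4}\kappa.$$
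If there is no launch time, every $N$ consecutive coefficients have product at most $1/2$. Lemma 1 and (6) then give $T(\varepsilon)=\Omega(\kappa\log(1/\varepsilon))$.

If there is a launch time, Lemma 2 gives $T(\varepsilon)\ge T_0\ge\kappa/(40K^6)$. When $m+1\le T_0$, periodicity and Lemma 2 give $T(\varepsilon)=\infty$. A sufficiently large $C_1$ covers all cases. □

## Appendix B. Proofs of the upper bound

If $G_0=0$, the algorithm does not move. Otherwise we rescale the variable and the objective, keeping $\mu$ and $L$, so that $\|G_0\|=1$. Write
$$\theta=c\kappa B^2\le1/100,\qquad s_k=v_k-v_{k-1},\qquad y_k=G_k-G_{k-1}.$$

### B.1. Proof of Lemma 4

Since $s_1=-\eta_0G_0$, (2) gives $\|y_1\|\le1/100$ and
$$\|G_1\|^2\le1-\Big(\frac2{L\eta_0}-1\Big)\|y_1\|^2\le1.$$

Put $\omega_1=1+\beta$ and $\omega_\ell=\beta^\ell$ for $\ell\ge2$, so that $\sum_\ell\omega_\ell=B$. For $1\le k<m$, the updates give $s_{k+1}=-\alpha_k\bar G_k$, where
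$$\alpha_k=\sum_{j=1}^k\omega_{k+1-j}\eta_j,\qquad\bar G_k=\frac1{\alpha_k}\sum_{j=1}^k\omega_{k+1-j}\eta_jG_j.$$
As $\eta_j\le c/\mu$, we have $L\alpha_k\le\theta/B$. Define
$$D_k=\frac{\langle y_{k+1},s_{k+1}\rangle}{\alpha_k}\ge0,\qquad E_k=L\alpha_k\|G_k-\bar G_k\|^2,\qquad D=\sum_{k=1}^{m-1}D_k.$$
By (2),
$$\|y_{k+1}\|^2\le L\alpha_kD_k\le(\theta/B)D_k.\tag{B.1}$$
In particular, $2\langle y_{k+1},G_k-\bar G_k\rangle\le2\sqrt{D_kE_k}\le D_k/2+2E_k$. Since $\langle y_{k+1},\bar G_k\rangle=-D_k$, we obtain
$$\|G_{k+1}\|^2\le\|G_k\|^2-(3/2-\theta)D_k+2E_k.\tag{B.2}$$

Jensen's inequality and the Cauchy–Schwarz inequality give
$$E_k\le L\sum_{j=1}^k\omega_{k+1-j}\eta_j\|G_k-G_j\|^2\le c\kappa\sum_{j=1}^{k-1}\beta^{k-j}(k-j)\sum_{i=j+1}^k\|y_i\|^2.$$
For given $i$ and $\ell$, at most $\ell$ pairs $(j,k)$ satisfy $j<i\le k$ and $k-j=\ell$. Moreover, $\sum_\ell\ell^2\beta^\ell\le2B^3$. With (B.1), this yields
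$$\sum_{k=1}^{m-1}E_k\le2c\kappa B^3\sum_{i=2}^m\|y_i\|^2\le2\theta^2D.\tag{B.3}$$

Summing (B.2) now gives $(3/2-\theta-4\theta^2)D\le1$, so $D\le1$. By (B.1), $\sum_{k=1}^m\|y_k\|^2\le10^{-4}+\theta$. Summing (B.2) from an index that attains $g$ gives $\|G_m\|^2\le g^2+4\theta^2$. □

### B.2. Proof of Lemma 5

Let $\bar\rho_k\in[\mu,L]$ be the secant curvature of $F$ between $v_{k-1}$ and $v_k$, with $\bar\rho_k=L$ if these points coincide. Both points are determined before the batches of step $k$ are drawn. Conditioning on the past therefore gives
$$\mathbb E[\rho_k/\bar\rho_k]=1,\qquad\mathbb E[D_k]=\mathbb E\big[\bar\rho_{k+1}\alpha_k\|\bar G_k\|^2\big].$$
Put $X=\sum_{k=1}^{m-1}\bar\rho_{k+1}\alpha_k$. For every $k$ we have $g^2\le2\|\bar G_k\|^2+2\|G_k-\bar G_k\|^2$. Hence, by (B.3),
$$\mathbb E[Xg^2]\le2\,\mathbb E[D]+2\,\mathbb E\sum_kE_k\le3.\tag{B.4}$$

We next bound $X$ from below. Let $m'=m-\lceil B\rceil$. By (7), $m\ge6\cdot10^4\kappa B$, so $m'\ge m/2$ and $\lceil B\rceil/m'\le1/\kappa$. Dropping nonnegative terms,
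$$X\ge c\sum_{\ell=1}^{\lceil B\rceil}\omega_\ell\sum_{j=1}^{m'}\frac{\bar\rho_{j+\ell}}{\rho_j}.$$
Let $Y=\frac1{m'}\sum_{j=1}^{m'}\rho_j/\bar\rho_j$, which has mean one. The product $\prod_{j\le m'}\bar\rho_{j+\ell}/\bar\rho_j$ telescopes and is at least $\kappa^{-\ell}$. Two applications of the arithmetic–geometric mean inequality give
$$\frac1{m'}\sum_{j=1}^{m'}\frac{\bar\rho_{j+\ell}}{\rho_j}\ge\Big(\prod_{j=1}^{m'}\frac{\bar\rho_{j+\ell}}{\bar\rho_j}\Big)^{1/m'}\Big(\prod_{j=1}^{m'}\frac{\rho_j}{\bar\rho_j}\Big)^{-1/m'}\ge\frac{\kappa^{-1/\kappa}}Y\ge\frac1{2Y}.$$
Also $\sum_{\ell\le\lceil B\rceil}\omega_\ell=B(1-\beta^{\lceil B\rceil+1})\ge B/2$. Therefore
$$X\ge\frac{cBm}{8Y}\ge\frac{75}Y,\qquad\mathbb E[1/X]\le\frac1{75}.$$
Since $g\le1$, (B.4) and the Cauchy–Schwarz inequality give
$$\mathbb E[g^2]\le\mathbb E[g]\le\sqrt{\mathbb E[Xg^2]\,\mathbb E[1/X]}\le\frac15.\qquad\square$$

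### B.3. Proof of Theorem 3

The error $\Delta=G_m-\nabla F(v_m)$ is the sum of the martingale differences $y_k-\mathbb E[y_k\mid\text{past}]$. By orthogonality and Lemma 4,
$$\mathbb E\|\Delta\|^2\le\sum_{k=1}^m\mathbb E\|y_k\|^2\le0.0101.$$
Since $L\eta_m\le1/100$, smoothness gives $\|\nabla F(w_{m+1})\|\le\|\Delta\|+1.01\|G_m\|$. By Lemmas 4 and 5,
$$\mathbb E\|\nabla F(w_{m+1})\|^2\le2(0.0101)+2(1.01)^2(0.2004)<\frac12.$$
Applying this bound conditionally to each loop proves the theorem. □
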